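# An almost globally stable bearing-based pose observer can take exponentially long to converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed pose observer of Boughellaba and Tayebi converges from almost every initial condition on directed acyclic networks with two leaders and fixed positions. We ask how long this takes, assuming noise-free measurements and independent, uniformly random initial attitude estimates. For bounded gains and uniformly conditioned bearings, we prove a high-probability upper bound that is exponential in the depth $d$ of the network, and we show that exponential growth occurs. We construct exactly symmetric planar networks with $O(d)$ agents and at most three neighbors per agent in which, with any prescribed probability below one, some attitude estimate is wrong by more than $179^\circ$ at a time exponential in $d$. If instead each follower waits for a suitable time, proportional to its depth, before correcting its attitude, then a network of $n$ agents reaches any fixed attitude accuracy in time $O(d\log n)$ with high probability.

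## I. INTRODUCTION

Agents that measure bearings in their own frames must recover their attitudes in order to express those bearings in a common frame. Tran, Anderson and Ahn [1] and Boughellaba and Tayebi [2] do so on leader–follower networks, where each follower runs a complementary filter [3] whose reference directions are supplied by its predecessors. Less restrictive graphs have since been treated, with local guarantees [4]. The attraction of the cascade in [2] is that it is almost globally asymptotically stable (AGAS) for any number of agents. This follows by induction from almost global input-to-state stability [5], [6], and a general theorem for AGAS cascades is now available [7]. These arguments show that the bad initial conditions have measure zero, but they do not bound the time spent near undesired equilibria. Explicit convergence estimates are known for a single filter [8]. We know of none for a network of them.

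In this paper, we determine how the worst-case convergence time of the observer of [2] grows with the depth of the network, for noise-free measurements and random initial estimates. With gains and conditioning bounded, the growth is at most exponential (Theorem 1). It is exponential on a specially constructed family of planar networks (Theorem 2), although the eigenvalues of their linearizations stay uniformly away from the imaginary axis. The cause is that a follower listens to its neighbors while they are still wrong, and is drawn extremely close to one of its own saddle points. Delaying the corrections makes the time nearly linear in the depth (Theorem 1).

Increasingly long passages near successive saddles are familiar from heteroclinic cycles [9]. The closest earlier result is that of Du et al. [10], who used this effect to make gradient descent take exponential time. They design a cost function whose contraction rates exceed its escape rates. Here the observer is given and only the network can be chosen. Moreover, a filter with exact references leaves its least unstable saddle at precisely its slowest convergence rate. We obtain the required ratio of rates from a geometric cancellation.

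Section II fixes the notation and Section III states the problem. Section IV contains the results and their proofs. Section V discusses their scope, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $[x]^\times y=x\times y$, and $P_b=I_3-bb^\top$ for a unit vector $b$. For a rotation $X$ of angle $\phi$, let $|X|_I=|\sin(\phi/2)|=\frac12\|X-I_3\|$.

We identify $\mathbb R^4=\mathbb R\oplus\mathbb R^3$ with the quaternions and denote the real part of $y$ by $y_0$. A nonzero $y$ defines the rotation $\mathcal R(y)v=yvy^{-1}$. The uniform (Haar) distribution on $SO(3)$ is the law of $\mathcal R(y)$ for $y$ uniform on $\mathbb S^3$. A coordinate of such a $y$ has density at most $2/\pi$, so for every unit vector $z$,

$$\mathbb P\big(|\langle y,z\rangle|\le\epsilon\big)\le2\epsilon. \tag{1}$$

For a subspace $V\subset\mathbb R^4$, let $y_V$ be the orthogonal projection of $y$ onto $V$, and let

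$$\rho_V(y):=|y_{V^\perp}|/|y_V|.$$

We write $\rho_z$ when $V=\mathbb Rz$. In particular, $|\mathcal R(y)|_I\le\rho_1(y)$. For a symmetric matrix $A$, its diagonal block on $V$ is $A_V$, its spread is $\operatorname{spr}A=\lambda_{\max}(A)-\lambda_{\min}(A)$, and its gap is the difference between its two largest eigenvalues. Derivatives of norms are right derivatives.

### B. Graph Theory

The agents are the vertices $1,\dots,n$ of a directed acyclic graph, and $\mathcal N_i$ is the set of neighbors to which agent $i$ listens. The depth of agent $i$ is $d_i=0$ if $\mathcal N_i=\varnothing$, and $d_i=1+\max_{j\in\mathcal N_i}d_j$ otherwise. The depth of the network is $d=\max_id_i$.

## III. PROBLEM STATEMENT

Agent $i$ has a fixed position $p_i$ and an attitude satisfying $\dot R_i=R_i[\omega_i]^\times$. Let $b_{ij}=(p_j-p_i)/|p_j-p_i|$ and $b_{ij}^l=R_l^\top b_{ij}$. The first assumption is the setting of [2].

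**Assumption 1.** The positions are distinct. Agents 1 and 2 are leaders, which know their poses and have no neighbors. Every other agent $i$ is a follower, with $\mathcal N_i\subseteq\{1,\dots,i-1\}$ and at least two non-collinear bearings $b_{ij}$. It measures its bounded angular velocity $\omega_i$ and the bearings $b^i_{ij}$ exactly, and receives $\hat R_j$, $\hat p_j$ and $b^j_{ij}$ from each $j\in\mathcal N_i$.

**Assumption 2.** The followers' initial estimates $\hat R_i(0)$ are independent and uniform on $SO(3)$.

With its common attitude gain absorbed into the gains $k_{ij}>0$, the observer of [2] is

$$
\begin{aligned}
\dot{\hat R}_i&=\hat R_i[\omega_i-\hat R_i^\top\Sigma_i]^\times,\qquad \Sigma_i=\sum_{j\in\mathcal N_i}k_{ij}\,\hat R_jb^j_{ij}\times\hat R_ib^i_{ij},\\
\dot{\hat p}_i&=-[\Sigma_i]^\times\hat p_i-k_p\sum_{j\in\mathcal N_i}\hat R_iP_{b^i_{ij}}\hat R_i^\top(\hat p_i-\hat p_j).
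\end{aligned}\tag{2}
$$

The attitude errors $X_i:=\hat R_iR_i^\top$ satisfy $X_1=X_2=I_3$ and

$$\dot X_i=\Big[\sum_{j\in\mathcal N_i}k_{ij}\,X_ib_{ij}\times X_jb_{ij}\Big]^\times X_i. \tag{3}$$

Equation (3) depends neither on the angular velocities nor on the signs of the bearings. Taking extrema over the followers, define

$$Q_i=\sum_{j\in\mathcal N_i}k_{ij}P_{b_{ij}},\qquad\lambda=\min_i\lambda_{\min}(Q_i),\qquad\Lambda=\max_i\sum_{j\in\mathcal N_i}k_{ij},\qquad\kappa=\Lambda/\lambda\ge1.$$

The linearization of (3) at zero error is block triangular with diagonal blocks $-Q_i$, so its eigenvalues are at most $-\lambda$.

**Problem 1.** Under Assumptions 1 and 2, with $\lambda$ bounded below and $\Lambda$ bounded above, determine how the time needed to make all errors permanently small grows with $d$.

## IV. MAIN RESULTS

### A. A Linear Form of the Attitude Error Dynamics

For $u,b\in\mathbb R^3$, define a linear map of $\mathbb R^4$ by $J(u,b)y=-\frac12uyb$. Up to normalization, this is Davenport's matrix [11]. It is bilinear in $(u,b)$, and it is symmetric because left and right multiplications by vectors are commuting skew-symmetric maps. For a unit vector $b$,

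$$\|J(u,b)\|=\tfrac12|u|,\qquad\langle y,J(u,b)y\rangle=\tfrac12|y|^2\,u^\top\mathcal R(y)b,\qquad J(b,b)=\tfrac12I_4-(0\oplus P_b). \tag{4}$$

The next lemma is a time-varying version of the known explicit solvability of the complementary filter [8].

**Lemma 1.** *Fix a follower $i$. If $\mathcal R(y(0))=X_i(0)$ and*

$$\dot y=A(t)y,\qquad A(t):=\sum_{j\in\mathcal N_i}k_{ij}J\big(X_j(t)b_{ij},b_{ij}\big), \tag{5}$$

*then $X_i=\mathcal R(y)$ at all times. Let $A^\circ$ be the value of $A$ when every $X_j=I_3$. It has top eigenvector $1$ and gap $\lambda_{\min}(Q_i)$. Moreover, $\operatorname{spr}A\le\sum_jk_{ij}$ and $\|A-A^\circ\|\le\sum_jk_{ij}|X_j|_I$.*

*Proof:* The spatial angular velocity of $\mathcal R(y)$ is

$$2\operatorname{Im}(\dot yy^{-1})=-\sum_jk_{ij}\,X_jb_{ij}\times\mathcal R(y)b_{ij},$$

which agrees with (3). The other claims follow from (4). ∎

Since the graph is acyclic, $A(\cdot)$ is independent of $X_i(0)$. We may therefore condition on the preceding agents and treat (5) as a deterministic linear system with $y(0)$ uniform on $\mathbb S^3$. The next two lemmas apply to $\dot y=A(t)y$ for any piecewise continuous symmetric $A$. Its transition matrix is denoted by $\Phi$.

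**Lemma 2.** *Suppose that $\lambda_{\min}(A_V)-\lambda_{\max}(A_{V^\perp})\ge g$ and that the block of $A$ between $V$ and $V^\perp$ has norm at most $e(t)$. Then $\dot\rho_V\le-g\rho_V+e(t)(1+\rho_V^2)$.*

*Proof:* Combine the inequalities

$$\tfrac{d}{dt}|y_V|\ge\lambda_{\min}(A_V)|y_V|-e|y_{V^\perp}|,\qquad\tfrac{d}{dt}|y_{V^\perp}|\le\lambda_{\max}(A_{V^\perp})|y_{V^\perp}|+e|y_V|. \tag{6}$$

∎

**Lemma 3.** *Let $A_0$ be constant and symmetric, with unit top eigenvector $z$ and gap at least $g>0$. Suppose that $\|A-A_0\|\le g/100$ on $[t_1,t_2]$.*

*i) On this interval the set $\{\rho_z\le10\}$ is forward invariant, and in it $\dot\rho_z\le-0.8g\rho_z+\|A-A_0\|$.*

*ii) Let $\psi(t)=\Phi(t_2,t)^\top z$ and $\Gamma=\|\Phi(t_1,0)\|\,|\psi(t_1)|/|\psi(0)|$. Then $\log\Gamma\le\int_0^{t_1}\operatorname{spr}A\,dt$ and, for $y(0)$ uniform on $\mathbb S^3$,*

$$\mathbb P\big(\rho_z(y(t_2))>10\big)\le2\Gamma e^{-0.96g(t_2-t_1)}.$$

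*Proof:* Part i) follows from Lemma 2 with gap $0.98g$, because $\|A-A_0\|\rho_z^2\le0.1g\rho_z$ when $\rho_z\le10$.

In reversed time, $\psi$ solves $\psi'=A\psi$. Hence $|\psi(0)|\ge|\psi(t_1)|\exp\int_0^{t_1}\lambda_{\min}(A)\,dt$, while $\|\Phi(t_1,0)\|\le\exp\int_0^{t_1}\lambda_{\max}(A)\,dt$. This gives the bound on $\Gamma$.

Subtracting a multiple of $I_4$ from $A$ and $A_0$ changes neither $\rho_z$ nor $\Gamma$, so assume that $A_0z=0$. Part i), in reversed time, gives $\rho_z(\psi)\le1/80$ on $[t_1,t_2]$. Thus $\langle\psi,z\rangle$ decays at rate at most $0.02g$, and $|\psi(t_1)|\ge e^{-0.02g(t_2-t_1)}$.

If $\rho_z(y(t_2))>10$, then $\rho_z(y)>10$ throughout $[t_1,t_2]$. On that interval $\langle y,Ay\rangle\le(-\frac{100}{101}+\frac1{100})g|y|^2\le-0.98g|y|^2$. Therefore

$$\frac{|\langle\psi(0),y(0)\rangle|}{|\psi(0)|}=\frac{|\langle z,y(t_2)\rangle|}{|\psi(0)|}\le\frac{\|\Phi(t_1,0)\|\,e^{-0.98g(t_2-t_1)}}{|\psi(0)|}\le\Gamma e^{-0.96g(t_2-t_1)},$$

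and (1) completes the proof. ∎

### B. Upper Bounds on the Attitude Convergence Time

Given $\delta\in(0,1)$, set

$$\Theta:=\frac2\lambda\log\frac{2000\,\kappa n}{\delta}.$$

The *delayed observer* is (2) with $\Sigma_i$ replaced by zero for $t<d_i\Theta$. Until that time, follower $i$ updates its attitude from its gyro alone.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\max_i|X_i(t)|_I\le e^{-\lambda(t-T_*)/2}\qquad\text{for all }t\ge0, \tag{7}$$

*where $T_*=2(1+2\kappa)^d\,\Theta$ for the observer (2), and $T_*=(d+1)\Theta$ for the delayed observer.*

*Proof:* Suppose that the agents of depth less than $k$ satisfy (7) with $T_{k-1}$ in place of $T_*$. Consider a follower of depth $k$, and put $t_1=T_{k-1}+\frac2\lambda\log(100\kappa)$. Lemma 1 gives $\|A-A^\circ\|\le\frac{\lambda}{100}e^{-\lambda(t-t_1)/2}$.

Let $G\ge\int_0^{t_1}\operatorname{spr}A\,dt$ and $t_2=t_1+\frac2\lambda\big(G+\log(2n/\delta)\big)$. By Lemma 3 ii), $\rho_1(y(t_2))\le10$ except with conditional probability $\delta/n$. Part i) then gives $\rho_1(y(t))\le10e^{-\lambda(t-t_2)/2}$ for $t\ge t_2$. Since $|X_i|_I\le1$ always, the follower satisfies (7) with

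$$T_k=t_2+\tfrac2\lambda\log10=T_{k-1}+\Theta+2G/\lambda.$$

For (2), take $T_0=0$ and $G=\Lambda t_1$. Then $T_k\le(1+2\kappa)(T_{k-1}+\Theta)$, so $T_d\le2(1+2\kappa)^d\Theta$.

For the delayed observer, take $T_0=\frac2\lambda\log(20n/\delta)\le\Theta$. By induction, $t_1=k\Theta$. Thus $A=0$ before $t_1$, we can take $G=0$, and $T_k=T_0+k\Theta$. A union bound over the followers finishes both cases. ∎

In particular, all attitude errors tend to zero almost surely. This does not require the condition in [2] that $M_i=\sum_jk_{ij}b_{ij}b_{ij}^\top$ have distinct eigenvalues.

### C. Networks with Exponential Convergence Time

Let $\nu$ be a large constant, and set

$$\vartheta=\frac1{4\nu^2},\qquad\chi=\frac{\vartheta}{100},\qquad r=2\sin^2\chi,\qquad\gamma=0.9r.$$

All agents will lie in the plane spanned by the coordinate vectors $e_1,e_2$. A *beacon* is a follower that listens only to the two leaders, with unit gains.

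The network is a chain of stages $m=0,\dots,N$. Let $a_m=e_1$ for odd $m$ and $a_m=e_2$ for even $m$. Within stage $m$, write

$$a=a_m,\qquad a'=a_{m-1},\qquad b_\pm=(a'\pm a)/\sqrt2,\qquad w_\pm=\pm a\cos\chi-a'\sin\chi.$$

Stage $m\ge1$ contains four *relays* $B^\pm,D^\pm$, one *latch* $S_m$, and nine beacons, each serving a single agent.

| Agent | Position relative to $S_{m-1}$ | Neighbors with gain $1$ | Beacons with gain $\nu$ |
|---|---|---|---|
| $B^\pm$ | $2a'\pm2a$ | $S_{m-1}$, along $b_\pm$ | along $b_+$ and $b_-$ |
| $D^\pm$ | $3a'\pm a$ | $B^\pm$, along $b_\mp$ | along $b_+$ and $b_-$ |
| $S_m$ | $(3+\tan\chi)a'$ | $D^+$ and $D^-$, along $w_+$ and $w_-$ | along $a$ |

Stage 0 consists of a latch $S_0$ and three beacons, two of which take the place of $D^\pm$.

The relays and latches have distinct positions, and each beacon can be moved along its line to avoid collocation. Place the leaders far away, in directions $60^\circ$ apart, so that every beacon sees them at an angle $\alpha\in[55^\circ,65^\circ]$. Each beacon then has $\lambda_{\min}(Q_i)=1-\cos\alpha>1/3$, and hence

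$$\rho_1(y(t))\le e^{-t/3}\rho_1(y(0)). \tag{8}$$

The half-turn $\sigma$ about $a'$ exchanges the two branches of a stage. While $S_{m-1}$ stays near $\sigma$, the relays make the half-turn about $a$ attracting for $S_m$. When $S_{m-1}$ recovers, it rotates about $a'$. This respects the symmetry and leaves $S_m$ near a saddle. The following definition records what passes from one stage to the next.

**Definition 1.** Let $y$ solve (5) for $S_m$, let $V=\operatorname{span}(1,a_m)$, and let $y_a=\langle y,a_m\rangle$. We say that $S_m$ is *latched on* $[s,T]$ if

- (L1) $\rho_V(y(t))\le e^{-3\gamma(t-s)}$ for all $t\ge s$;
- (L2) $|y_0|\le\eta|y_a|$ on $[s,T]$;
- (L3) $|y_a|\le2\eta^{-1}e^{-\gamma(t-T)}|y_0|$ for all $t\ge T$.

The constants are chosen in this order: $\nu$ large, then $\eta\le10^{-3}$ small, then a time $s_*\ge1$ large. The letter $C$ denotes constants that depend only on $\nu$ and $\eta$.

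***Analysis of the relays***

Give each relay the frame $(f_1,f_2,f_1\times f_2)$, where $f_1\in\{b_+,b_-\}$ is the direction of its unit-gain neighbor and $f_2$ is the other of these two vectors. The rotation $\sigma$ maps the frames of one branch to those of the other. In its own frame, let $\xi=\operatorname{Im}y/y_0$ be the state of the relay, and let $u=X_jf_1$ be the input from that neighbor. With exact beacons, (5) becomes

$$
\begin{aligned}
\dot\xi_1&=-(\nu+h)\xi_1+\tfrac12(u_2\xi_2+u_3\xi_3),\\
\dot\xi_2&=-(\nu+u_1+h)\xi_2+\tfrac12(u_2\xi_1-u_3),\\
\dot\xi_3&=-(2\nu+u_1+h)\xi_3+\tfrac12(u_3\xi_1+u_2),
\end{aligned}\tag{9}
$$

where $h=\frac12(u_2\xi_3-u_3\xi_2)$. If the error of $S_{m-1}$ is a rotation by $\phi$ about $a'$, then $B^+$ and $B^-$ both receive

$$u=\big(\cos^2\tfrac\phi2,\ \sin^2\tfrac\phi2,\ -\tfrac1{\sqrt2}\sin\phi\big). \tag{10}$$

If $B^\pm$ has state $\xi$, then the input $u'$ of $D^\pm$ satisfies

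$$u_2'=\frac{2(\xi_1\xi_2-\xi_3)}{1+|\xi|^2},\qquad u_3'=-\frac{2(\xi_1+\xi_2\xi_3)}{1+|\xi|^2}. \tag{11}$$

Denote the inputs of $S_m$ by $u_\pm=X_{D^\pm}w_\pm$. Whenever $u_\pm=\pm\beta a+\beta'a'$ and its beacon is exact, the matrix of $S_m$ is

$$(\nu+2\beta\cos\chi)J(a,a)-2\beta'\sin\chi\,J(a',a'). \tag{12}$$

This is diagonal in the basis $(1,a,a',e_3)$, in which

$$J(a,a)=\tfrac12\operatorname{diag}(1,1,-1,-1),\qquad J(a',a')=\tfrac12\operatorname{diag}(1,-1,1,-1).$$

Two instances of (12) are needed. The first is $A^\circ$, for which $u_\pm=w_\pm$. Its top eigenvector is $1$, the eigenvalue of $a$ is lower by $r$, and the other two eigenvalues are lower than both by at least $\nu+1$.

For the second, take $\phi=\pi$ in (10). Equations (9) and (11) then have an equilibrium with $\xi_1=\xi_2=0$ in all relays. As $\nu\to\infty$, it has $\xi_3\sim1/(4\nu)$ for $B^\pm$ and $\xi_3\sim-1/(8\nu^2)$ for $D^\pm$. Thus the error of $D^+$ is a rotation about $a\times a'$ by an angle $\theta\sim\vartheta$, and

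$$u_\pm=\pm a\cos(\theta-\chi)+a'\sin(\theta-\chi).$$

Call the resulting matrix $\bar A$. Its top eigenvector is $a$, and its gap is $2\sin\chi\sin(\theta-\chi)\sim99r$, which is at least $98r$ for large $\nu$.

**Lemma 4.** *Condition on the stages before $m$, and suppose that $S_{m-1}$ is latched on $[s,T]$, with $s\ge s_*$ and $T\ge2.5s$. Let $V=\operatorname{span}(1,a)$ and $U=\operatorname{span}(1,a')$. Except with probability $Ce^{-\sqrt s/12}$, the matrix $A(t)$ of $S_m$ has the following properties.*

*a) For $t\ge4\sqrt s$, $\|A-A^\circ\|\le2\vartheta$ and $\operatorname{spr}A_V\le102r$.*

*b) For $s+\sqrt s\le t\le T$, $\|A-\bar A\|\le r/10$.*

*c) For $t\ge s$, the block of $A$ between $U$ and $U^\perp$ has norm at most $Ce^{-3\gamma(t-s)}$.*

*d) For $t\ge T$, $\|A-A^\circ\|\le Ce^{-2\gamma(t-T)}$, and the off-diagonal entries of $A$ in the basis $(1,a,a',e_3)$ are at most $Ce^{-3\gamma(t-T)}$ in absolute value.*

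*Proof:* By (1) and (8), except with probability $18e^{-\sqrt s/12}$, all nine beacons have $|X|_I\le e^{-t/6}$ for $t\ge\sqrt s/2$. From that time on, whatever its unit-gain neighbor does, the matrix of each relay is within distance $1$ of $\nu J(b_+,b_+)+\nu J(b_-,b_-)$. The latter has top eigenvector $1$ and gap $\nu$.

Apply Lemma 3 ii) on $[\sqrt s/2,3\sqrt s]$, with $\log\Gamma\le(\nu+\frac12)\sqrt s$, and then apply part i). Except with probability $8e^{-\sqrt s}$, all four relays have $|\xi|\le2/\nu$ for $t\ge3\sqrt s+1$. We work on these events.

The beacon errors add terms of size $O(\nu e^{-t/6})$ to (9) and to $A$. Since $3\gamma<1/6$ and $s_*$ is large, these terms are absorbed in every estimate below.

On the unit ball, the right side of (9) is $-\operatorname{diag}(\nu,\nu,2\nu)\xi$ plus a polynomial in $(\xi,u)$ that does not depend on $\nu$. Hence two solutions with inputs $u$ and $\tilde u$ satisfy

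$$\tfrac d{dt}|\xi-\tilde\xi|\le-\tfrac\nu2|\xi-\tilde\xi|+C_0|u-\tilde u|, \tag{13}$$

where $C_0$ is an absolute constant. The first two equations of (9) also give

$$\tfrac d{dt}|(\xi_1,\xi_2)|\le-\tfrac\nu2|(\xi_1,\xi_2)|+|u_3|. \tag{14}$$

We use repeatedly that a quantity damped at rate $\nu/2$ inherits, up to a constant factor, any bound on its source that decays at rate at most $1$.

*a)* In this part, asymptotic notation refers to $\nu\to\infty$. Transients starting at $3\sqrt s+1$ are negligible by time $4\sqrt s$. For $B^\pm$, with any unit input, (9) gives $\xi_1=O(\nu^{-2})$ and $|\xi_3|\le(1+o(1))/(4\nu)$. By (11), $|u_2'|\le(1+o(1))/(2\nu)$ and $u_3'=O(\nu^{-2})$.

For $D^\pm$, (14) and (9) then give $(\xi_1,\xi_2)=O(\nu^{-3})$ and $|\xi_3|\le(1+o(1))/(8\nu^2)$. Hence $|u_\pm-w_\pm|\le2|\xi|\le1.005\vartheta$, which implies the first claim.

For a unit vector $y\in V$ we have $\mathcal R(y)a=a$. By (4), the only part of $\langle y,Ay\rangle$ that depends on $y$ is $-\frac12\sin\chi\,(u_++u_-)^\top\mathcal R(y)a'$. Consequently,

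$$\operatorname{spr}A_V\le\sin\chi\,|u_++u_-|\le\sin\chi\,(2\sin\chi+2.01\vartheta)\le102r.$$

*b)* By (L1) and (L2), the error of $S_{m-1}$ is within $2(\eta+e^{-3\gamma(t-s)})$ of $\sigma$ on $[s,T]$. Use (13) to compare first $B^\pm$, and then $D^\pm$, with the equilibrium that defines $\bar A$. This gives $\|A-\bar A\|\le C_\nu(\eta+e^{-3\gamma(t-s)})$, where $C_\nu$ does not depend on $\eta$. Choose $\eta\le r/(20C_\nu)$, and then take $s_*$ large.

*c)* By (L1), the error of $S_{m-1}$ is within $2e^{-3\gamma(t-s)}$ of a rotation about $a'$. For such a rotation the inputs (10) of the two branches coincide. Comparing the branches by (13), twice, yields

$$|u_--\sigma u_+|\le Ce^{-3\gamma(t-s)}. \tag{15}$$

If $u_-=\sigma u_+$ and the beacon is exact, then $A$ commutes with the map $y\mapsto a'y(a')^{-1}$, whose eigenspaces are $U$ and $U^\perp$. So (15) proves c).

*d)* Put $\varepsilon=e^{-\gamma(t-T)}$, and let implied constants depend on $\nu$ and $\eta$. By (L1), (L3) and (10), the inputs of $B^\pm$ have $u_2=O(\varepsilon^2)$ and $u_3=O(\varepsilon)$. Apply in turn (14), the third equation of (9), and the first equation of (9). They give

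$$(\xi_1,\xi_2)=O(\varepsilon),\qquad\xi_3=O(\varepsilon^2),\qquad\xi_1=O(\varepsilon^3).$$

The only first-order component, $\xi_2$, enters (11) through products. Thus $u_2'=O(\varepsilon^2)$ and $u_3'=O(\varepsilon^3)$.

For $D^\pm$, (14) and (9) give $(\xi_1,\xi_2)=O(\varepsilon^3)$ and $\xi_3=O(\varepsilon^2)$. Therefore $u_\pm-w_\pm=O(\varepsilon^2)$ and $e_3^\top u_\pm=O(\varepsilon^3)$. The first bound controls $A-A^\circ$. The second, together with (15), shows that $A$ is within $O(\varepsilon^3)$ of a diagonal matrix of the form (12). ∎

***Analysis of one stage***

**Proposition 1.** *Under the hypotheses of Lemma 4, with conditional probability at least $1-e^{-\sqrt s/13}$, the agent $S_m$ is latched on an interval $[s',T']$ with $s'\ge T$ and $T'\ge2.5s'$.*

*Proof:* Condition also on the relays and beacons of stage $m$, and assume a)–d). By a), Lemma 2 applies to $V$ with $g=\nu$ and $e=2\vartheta$ for all $t\ge4\sqrt s$. Put $\tau=T-s$.

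*Step 1: the latch is captured.* Apply Lemma 3 with $A_0=\bar A$, $z=a$ and $g=98r$, on the interval $[t_1,t_2]=[s+\sqrt s,\,2.2s]$. The general bound on $\Gamma$ is too weak here, so we improve it.

The vector $\psi$ starts in $V$ at time $t_2$. By Lemma 2 in reversed time, $\rho_V(\psi)\le4\vartheta/\nu$ on $[4\sqrt s,t_2]$. By (6), the growth rate of $|\psi_V|$ in reversed time is at least $\lambda_{\min}(A_V)-8\vartheta^2/\nu$. On the same interval, completing the square in $\langle y,Ay\rangle$ gives $\lambda_{\max}(A)\le\lambda_{\max}(A_V)+4\vartheta^2/\nu$.

These two rates differ by at most $102r+12\vartheta^2/\nu$, which is at most $103r$ for large $\nu$. On $[0,4\sqrt s]$ we use $\operatorname{spr}A\le\nu+2$. It follows that

$$\log\Gamma\le103rs+C\sqrt s.$$

Since $0.96\cdot98\cdot1.2>112$, we obtain $\rho_a(y(2.2s))\le10$ except with probability $e^{-rs}$. Together with Lemma 4, the total failure probability is at most $e^{-\sqrt s/13}$ for large $s_*$.

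On the remaining event, Lemma 3 i) gives $\rho_a\le10$ on $[2.2s,T]$. Since $\rho_V\le\rho_a$, Lemma 2 gives $\rho_V\le1$ for all $t\ge T$.

*Step 2: the latch approaches $U^\perp$.* Let $x=|y_U|/|y_a|$, and let $A_0$ be diagonal in the basis $(1,a,a',e_3)$. Whenever $|y|\le11|y_a|$, differentiating and using c) gives

$$\dot x\le\big(\lambda_{\max}((A_0)_U)-\langle a,A_0a\rangle+12\|A-A_0\|\big)x+Ce^{-3\gamma(t-s)}. \tag{16}$$

On $[2.2s,T]$, take $A_0=\bar A$. By b), the coefficient of $x$ is at most $-96r$. As $x(2.2s)\le10$ and $T-2.2s\ge\tau/5$, we get

$$x(T)\le Ce^{-3\gamma\tau}. \tag{17}$$

*Step 3: the latch escapes slowly.* For $t\ge T$, take $A_0=A^\circ$. While $x\le1$, the bound $\rho_V\le1$ gives $|y|\le2|y_a|$. By d), the coefficient in (16) is then at most $r+Ce^{-2\gamma(t-T)}$. Gronwall's inequality and (17) yield

$$x(t)\le Ce^{-3\gamma\tau}e^{r(t-T)}.$$

Let $T'$ be the first time after $T$ at which $|y_0|=\eta|y_a|$. It is almost surely finite by Theorem 1. Since $|y_0|\le|y_U|$, $3\gamma=2.7r$ and $\tau\ge0.6T$,

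$$T'\ge T+2.7\tau-C\ge2.62T-C. \tag{18}$$

*Step 4: verification of (L1)–(L3).* By Lemma 2 and d), $\rho_V\le C_1e^{-3\gamma(t-T)}$ for $t\ge T$, where $C_1\ge1$ depends only on $\nu$ and $\eta$. Thus (L1) holds with $s'=T+(\log C_1)/(3\gamma)$. For large $s_*$, (18) gives $T'\ge2.5s'$. Property (L2) holds by the definition of $T'$.

Finally, let $v=|y_a|/|y_0|$, so that $v(T')=1/\eta$. While $v\le2/\eta$ we have $|y|\le C|y_0|$, and d) gives $\dot v\le-rv+Ce^{-2\gamma(t-T)}$. Because $\gamma<r$,

$$v(t)\le\big(\eta^{-1}+Ce^{-2\gamma(T'-T)}\big)e^{-\gamma(t-T')}.$$

By (18), the prefactor is less than $2/\eta$ for large $s_*$. The estimate therefore persists for all $t\ge T'$, which is (L3). ∎

**Proposition 2.** *With positive probability, $S_0$ is latched on an interval $[s',T']$ with $s'\ge s_*$ and $T'\ge2.5s'$.*

*Proof:* Put $s=s_*$ and $T=2.5s$. Consider the event that $S_0$ starts with $\rho_a\le\epsilon$ and its three beacons start with $\rho_1\le\epsilon$. It has positive probability for every $\epsilon>0$.

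By (8), $\|A-A^\circ\|\le(\nu+2)\epsilon e^{-t/3}$, so a), c) and d) hold for small $\epsilon$. When $\epsilon=0$, the solution stays on the line $\mathbb Ra$. By continuous dependence, (17) and $\rho_V(y(T))\le1$ hold for small $\epsilon>0$, and Lemma 2 preserves the latter bound. Steps 3 and 4 above use nothing else. ∎

***Analysis of a network with $N$ stages***

**Theorem 2.** *There are constants $\nu>1$, $r>0$ and $c\in(0,1)$ with the following property. For all integers $N,q\ge1$, there is a planar network that satisfies Assumption 1, has depth $d=3N+2$ and $n=2+q(14N+4)$ agents, and in which:*

*i) every follower has at most three neighbors, all gains $k_{ij}$ lie in $\{1,\nu\}$, $\lambda=r$, and every $M_i$ has three distinct eigenvalues;*

*ii) under Assumption 2, with probability at least $1-(1-c)^q$, the observer (2) leaves some follower with an attitude error greater than $179^\circ$ throughout an interval $[s,2.5s]$ with $s\ge2.5^N$.*

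*Proof:* Take $q$ disjoint copies of the chain that share the two leaders. The eigenvalues of $M_i$ are $(1+\cos\alpha,1-\cos\alpha,0)$ for a beacon, $(\nu+1,\nu,0)$ for a relay, and $(\nu+2\cos^2\chi,r,0)$ for a latch. Since $Q_i=(\operatorname{tr}M_i)I_3-M_i$, this proves i).

Let $c_0>0$ be the probability in Proposition 2. In one copy, apply that proposition and then apply Proposition 1 to each stage in turn. As long as these steps succeed, $S_m$ is latched on an interval $[s_m,T_m]$ with $s_m\ge2.5^ms_*$ and $T_m\ge2.5s_m$. These times depend only on stages $0,\dots,m$. All the steps therefore succeed with probability at least

$$c:=c_0\prod_{m=0}^\infty\Big(1-e^{-\sqrt{2.5^ms_*}/13}\Big)>0,$$

which does not depend on $N$. By (L2), the error angle $\phi$ of $S_N$ has $|\cos(\phi/2)|\le10^{-3}$ on $[s_N,T_N]$, so it exceeds $179^\circ$ there. The copies are independent, which gives ii). ∎

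For a fixed confidence $1-\delta$, it suffices to take $q=\lceil c^{-1}\log(1/\delta)\rceil$. The convergence time is then exponential in both $d$ and $n$. On the same networks, the delayed observer needs time $O(n\log n)$.

### D. Convergence Time of the Pose Estimates

Theorem 2 is also a lower bound for pose estimation. For the upper bound, define $\tilde p_i=p_i-X_i^\top\hat p_i$ as in [2], and let $\bar p$ bound all $|p_i|$ and $|\tilde p_i(0)|$. Taking extrema over the followers, set

$$\lambda_p=k_p\min_i\lambda_{\min}\Big(\sum_{j\in\mathcal N_i}P_{b_{ij}}\Big),\qquad\kappa_p=\frac{k_p\max_i|\mathcal N_i|}{\lambda_p},\qquad\mu=\tfrac12\min(\lambda,\lambda_p).$$

**Proposition 3.** *For either observer, on the event (7),*

$$\max_i|\tilde p_i(t)|\le\bar p\,(11\kappa_p)^d\,e^{-\mu(t-T_*)}\qquad\text{for all }t\ge0.$$

*Proof:* The terms containing $\Sigma_i$ cancel in $\dot{\tilde p}_i$. Using $P_{b_{ij}}(p_i-p_j)=0$, one obtains for both observers

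$$\dot{\tilde p}_i=-k_p\sum_jP_{b_{ij}}\tilde p_i+k_p\sum_jP_{b_{ij}}\big((I_3-X_i^\top X_j)p_j+X_i^\top X_j\tilde p_j\big).$$

By (7) and $|X_i|_I\le1$, we have $\|I_3-X_i^\top X_j\|\le4e^{-\mu(t-T_*)}$. Suppose that $|\tilde p_j|\le K_{k-1}e^{-\mu(t-T_*)}$ at all depths below $k$. The same bound then holds at depth $k$ with $K_k=\bar p+2\kappa_p(K_{k-1}+4\bar p)$. Since $K_0=0$ and $\kappa_p\ge1$, induction gives $K_k\le\bar p(11\kappa_p)^k$. ∎

For bounded $\kappa_p$ and $1/\mu$, reaching position accuracy $\epsilon$ therefore takes an additional time of only $O(d+\log(\bar p/\epsilon))$.

## V. DISCUSSION

Theorem 2 does not depend on unequal gains. If $\nu$ is an integer, each beacon of gain $\nu$ can be replaced by $\nu$ beacons of gain one on the same line. This increases the numbers of agents and neighbors by a constant factor and changes only the constants in the proof.

Nor does it require many poor initial estimates. Outside stage 0, the proof uses only upper bounds on the probabilities of exceptional events, and stage 0 needs its beacons to start near the truth. With a different $c$, the theorem thus remains true when the agents $S_0$ start uniformly on $SO(3)$ and all other followers start uniformly within $1^\circ$ of their true attitudes, independently.

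The construction does rely on exact symmetry and noise-free measurements, and it lets arbitrarily many beacons listen to the leaders. Its constants are far too extreme for a numerical illustration, and we report none. It shows that Assumption 1 and uniform conditioning cannot yield a polynomial bound on the convergence time. It does not show that typical networks are slow.

## VI. CONCLUSIONS

For noise-free measurements, uniformly random initial estimates, and bounded gains and conditioning, the worst-case convergence time of the observer of [2] is exponential in the depth of the network. Almost global stability passes through a cascade of any length, but a polynomial bound on the convergence time need not. Such a bound is restored by starting the attitude corrections in order of depth. It remains open whether the undelayed observer converges in polynomial time when the positions are randomly perturbed.

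## REFERENCES

[1] Q. V. Tran, B. D. O. Anderson, and H.-S. Ahn, "Pose localization of leader–follower networks with direction measurements," *Automatica*, vol. 120, 109125, 2020.

[2] M. Boughellaba and A. Tayebi, "Bearing-based distributed pose estimation for multi-agent networks," arXiv:2304.01884, 2023.

[3] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automatic Control*, vol. 53, no. 5, 2008.

[4] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Multi-robot bearing-based pose estimation via angle rigidity," arXiv:2606.03931, 2026.

[5] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Automatic Control*, vol. 49, no. 6, 2004.

[6] D. Angeli and L. Praly, "Stability robustness in the presence of exponentially unstable isolated equilibria," *IEEE Trans. Automatic Control*, vol. 56, no. 7, 2011.

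[7] J. Welde, M. D. Kvalheim, and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535, 2023.

[8] S. Berkane and A. Tayebi, "On the design of attitude complementary filters on SO(3)," *IEEE Trans. Automatic Control*, vol. 63, no. 3, 2018.

[9] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Applied Mathematics*, vol. 29, no. 2, 1975.

[10] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, "Gradient descent can take exponential time to escape saddle points," arXiv:1705.10412, 2017.

[11] M. D. Shuster and S. D. Oh, "Three-axis attitude determination from vector observations," *J. Guidance and Control*, vol. 4, no. 1, 1981.
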